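# White Noise and True Edges in Computed Imaging: Total Variation and Green's Potential

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convex potentials are called edge-preserving because they are expected to produce homogeneous regions separated by discontinuities. We examine this expectation for a continuous image, infinitely many measurements and white Gaussian noise. For the planar Radon transform, we prove that the total variation estimate is almost surely piecewise constant, with finitely many regions. This holds for every object in $L^{4/3}$ and all positive noise levels and regularization weights. The number of regions has an exponential moment. The result extends to every injective operator on a $d$-dimensional cube that is bounded on $L^q$ for some $q<d/(d-1)$. We then treat Green's smooth potential $\log\cosh$, in isotropic form and with complete planar Radon data. As its scale parameter tends to zero with its slope at infinity fixed, the probability tends to one that all gray levels of the estimate lie within any prescribed distance of those of the total variation estimate. It then has true jumps whenever the latter is nonconstant.**

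## I. Introduction

Regularized reconstruction often rests on the assumption that an image consists of homogeneous regions with sharp borders. Charbonnier, Blanc-Féraud, Aubert and Barlaud [1] asked which potentials respect this structure. Their model is the maximum *a posteriori* (MAP) estimate from tomographic data in white Gaussian noise. In contrast to Geman and Reynolds [2], they argued that convex potentials such as Green's [3] are sufficient. Their argument is heuristic and takes place on a pixel grid, where a jump cannot be distinguished from a steep ramp. For a continuous image, the question is precise: does the estimate have regions and jumps?

Most of what is known concerns total variation (TV). Flat zones occur [4], [5]. In denoising, the jumps of the estimate are contained in those of the data [6]–[8]. Neither fact makes the whole image piecewise constant. Representer theorems [9], [10] do give piecewise constant minimizers, but they need finitely many measurements, and their bound is the number of measurements. The closest result for infinite-dimensional data is that of De Castro, Duval and Petit [11]. It requires a piecewise constant object, an operator with a $C^1$ kernel, a nondegenerate source condition and small noise. The kernel assumption excludes the continuous Radon transform.

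We show that white noise itself forces the expected structure. The paper makes three contributions.

The first is a representer theorem for infinitely many noisy measurements. At the estimate, a convex penalty can be affine in only finitely many directions visible to the operator.

The second is its consequence for TV. If the operator is injective and bounded on $L^q$ for some $q<d/(d-1)$, the estimate almost surely has finitely many constant regions, even when the object is smooth.

The third concerns Green's potential, which satisfies the conditions of [1]. It is strictly convex, so a different argument is needed. For complete planar Radon data and the isotropic penalty, we obtain true discontinuities at small *positive* values of the scale parameter. This holds on the event that the TV estimate is nonconstant, up to a probability that tends to zero with the parameter.

Section II defines the estimates. Section III contains the representer theorem and its application to TV. Section IV treats Green's potential, and Section V concludes. The longer proofs are in the appendices.

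## II. Regularized Reconstruction under White Noise

### A. The MAP Estimate

Let $\Omega=(0,1)^d$ with $d\ge2$, and write $\mathrm{TV}(f)=|Df|(\Omega)$. We use standard facts on $BV$ functions from [12] and on Gaussian measures from [13].

The data space is a separable Hilbert space with norm $|\cdot|$, identified with $\ell^2$ through an orthonormal basis. We assume that the linear operator $R$ satisfies

$$R:L^q(\Omega)\to\ell^2\ \text{ is bounded for some } 1<q<\tfrac d{d-1},\qquad R1\neq0. \tag{1}$$

For the planar Radon transform, with $v$ extended by zero,

$$|Rv|^2=c\iint\frac{v(x)v(y)}{|x-y|}\,dx\,dy=c'\int\frac{|\hat v(k)|^2}{|k|}\,dk. \tag{2}$$

The Hardy–Littlewood–Sobolev inequality therefore gives (1) with $q=4/3$. Limited-angle tomography, tomography with bounded positive attenuation weights, and planar convolution with a kernel in $L^r$, $1<r\le2$, and $R1\ne0$ also satisfy (1).

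The data are $p=Rf_0+\sigma w$. Here $f_0\in L^q(\Omega)$, $\sigma>0$, and the coordinates of $w$ are independent standard Gaussians. Put $\langle w,u\rangle=\sum_iw_iu_i$. After the infinite constant $\sigma^2|w|^2$ and a term independent of $f$ are removed, the MAP criterion is

$$J_w(f)=|R(f-f_0)|^2-2\sigma\langle w,Rf\rangle+\alpha\Phi(f),\qquad\alpha>0. \tag{3}$$

*Lemma 1:* Assume (1). There is a Borel linear space $\mathcal W\supset\ell^2$ of probability one on which the following hold.

1) The series $\langle w,Rv\rangle$ converges uniformly on bounded subsets of $BV(\Omega)$.

2) For each $\kappa>0$ there is a least finite $D_\kappa(w)\ge0$ such that
$$\langle w,Rv\rangle\le\kappa\,\mathrm{TV}(v)+D_\kappa|Rv|\qquad\text{for all }v\in BV(\Omega). \tag{4}$$
It satisfies $\mathbb E\exp(D_\kappa^2/4)<\infty$.

3) Let $\Phi$ be convex and lower semicontinuous in $L^1$, with $\Phi(0)=0$ and $\Phi\ge c_0\mathrm{TV}-c_1$ for some $c_0>0$. Then the minimizers of $J_w$ form a nonempty, convex, $L^1$-compact set. They share one value of $Rf$, which is measurable in $w$.

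The proof is in Appendix A. By convexity, $f$ minimizes $J_w$ if and only if it minimizes $\alpha\Phi-\ell$, where

$$\ell(v)=2\langle\sigma w-R(f-f_0),Rv\rangle. \tag{5}$$

### B. Potentials and Piecewise Constant Images

A convex nondecreasing potential $\varphi$ on $[0,\infty)$, with $\varphi(0)=0$, defines the isotropic penalty

$$\Phi(f)=\int_\Omega\varphi(|\nabla f|)\,dx+\varphi'(\infty)\,|D^sf|(\Omega). \tag{6}$$

A set of finite perimeter is *indecomposable* if it cannot be split into two sets of positive measure whose perimeters add up to its own. Every set of finite perimeter is a countable disjoint union of indecomposable components. Their perimeters add up to that of the set, and their reduced boundaries lie in its reduced boundary, up to null sets [14].

If $f\in BV(\Omega)$ takes finitely many values, we call the components of the sets $\{f=c\}$ its *regions*. If there are finitely many regions, we call $f$ a *mosaic*.

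*Proposition 1:* Let $w\in\mathcal W$. If $\varphi$ is not linear, no minimizer of (3) with the penalty (6) is a nonconstant mosaic.

*Proof:* If $\varphi'(\infty)=\infty$, a nonconstant mosaic has infinite penalty. Otherwise, suppose that a mosaic $f$ is a minimizer. Take smooth $f_n\to f$ in $L^1$ with $\mathrm{TV}(f_n)\to\mathrm{TV}(f)$. Differentiating along $(1-t)f+tf_n$ at $t=0^+$ gives

$$\varphi'(0^+)\,\mathrm{TV}(f_n)-\varphi'(\infty)\,\mathrm{TV}(f)\ge\ell(f_n-f)/\alpha\to0.$$

Since $\varphi'(0^+)<\varphi'(\infty)$, we get $\mathrm{TV}(f)=0$. ∎

Among these penalties, only TV can produce a nonconstant mosaic.

## III. A Representer Theorem for White Noise

### A. Counting Flat Directions

Call $v$ a *flat direction* at $f$ if $t\mapsto\Phi(f+tv)$ is finite and affine near $t=0$. The next theorem is not specific to images.

*Theorem 1:* Let $X$ be a vector space, $R:X\to\ell^2$ a linear map, and $\Phi:X\to\mathbb R\cup\{\infty\}$ a proper convex function. In (3), $Rf_0$ may be any element of $\ell^2$. Suppose that there is a Borel set $\mathcal W=\mathcal W+\ell^2$ of probability one on which:

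- $\langle w,Rv\rangle$ converges for every $v\in X$;
- $J_w$ has a minimizer $\hat f$, with $R\hat f$ measurable in $w$.

Then there is an almost surely finite random variable $N$ with the following properties.

1) Almost surely, $\dim R(V)\le N$ for every linear space $V$ of flat directions at any minimizer.

2) For every fixed $\bar f\in X$, with $g=R(\hat f-\bar f)/\sigma$,
$$\mathbb E\Big[2^N\exp\big(-\langle w,g\rangle-\tfrac12|g|^2\big)\Big]\le1. \tag{7}$$

The proof is in Appendix B. When the data move along the image of a flat direction, the fitted data follow exactly. Each such direction therefore doubles volume under $w\mapsto w+g(w)$, and the Gaussian measure limits how often this can happen.

In finite dimensions, the relation between faces and degrees of freedom is well known [15], [16]. The change of variables that we use is that of monotone Gaussian shifts [17]. A one-dimensional precedent for the phenomenon is the piecewise linear concave majorant of Brownian motion [18].

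### B. Application to Total Variation

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, and put $\Phi(f)=\int_\Omega\|Df\|$. This includes sums of absolute horizontal, vertical and diagonal derivatives, corresponding to the cliques of [1]. The constraint $f\ge0$ may be added to $\Phi$.

*Theorem 2:* Assume (1), and let $R$ be injective. Fix $f_0\in L^q(\Omega)$ and $\sigma,\alpha>0$.

1) Almost surely, the minimizer $\hat f$ is a mosaic. Its number of regions $n$ satisfies $\mathbb E\,e^{\theta n}<\infty$ for some $\theta>0$.

2) Suppose that $\Phi(f_0)<\infty$. Choose $c_0>0$ with $\Phi\ge c_0\mathrm{TV}$, and put $\kappa=c_0\alpha/(4\sigma)$. For every $t>0$, with probability at least $1-e^{-t}$,
$$n\le C\big(D_\kappa^2+\alpha\Phi(f_0)/\sigma^2+t\big), \tag{8}$$
where $C$ is an absolute constant.

3) For the planar Radon transform, with $\Phi(f_0)<\infty$ and $\alpha=\sigma^{6/5}$, we have $n=O(\sigma^{-4/5-\epsilon})$ in probability as $\sigma\to0$, for every $\epsilon>0$.

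Under the constraint $f\ge0$, these statements hold with the zero set left out of the count. If $R$ is not injective, 1) and 2) hold for all extreme points of the set of minimizers, with $n$ a common upper bound on their numbers of regions.

The proof is in Appendix C. By the coarea formula, every change of contrast is a flat direction of TV. An image with infinitely many gray levels thus has an infinite-dimensional space of flat directions, which Theorem 1 excludes.

### C. Remarks

First, the noise is essential. Let $f$ be a smooth radial function that decreases across an annulus compactly contained in $\Omega$ and is locally constant elsewhere. Choose $z\in C_c^\infty(\Omega;\mathbb R^2)$ with $|z|\le1$ and $z\cdot\nabla f=|\nabla f|$. Filtered backprojection gives $u\in\ell^2$ with $R^*u=-\operatorname{div}z$. By (5), the smooth function $f$ is the isotropic TV estimate for the Radon data $Rf+\alpha u/2$.

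Second, the endpoint exponent cannot be allowed in (1). Take $d=2$ and let $R$ be the identity on $L^2$. Divide $\Omega$ into $m^2$ equal squares $Q$. The functions $m1_Q$ are orthonormal and have variation at most $4$. The maximum of $\langle w,m1_Q\rangle$ tends to infinity in probability, so $J_w$ is almost surely unbounded below.

Third, the mosaic is not trivial in general. Consider the unconstrained problem, and take $v\in BV$ with $Rv\neq0$ and $Rv\perp R1$. By (5), a constant minimizer requires

$$2\langle Rf_0,Rv\rangle+2\sigma\langle w,Rv\rangle\le\alpha\Phi(v).$$

This event has probability less than one. For injective $R$ and nonconstant $f_0\in BV$, take $v=f_0-c$ with a suitable constant $c$. The probability then tends to zero as $\alpha,\sigma\to0$.

## IV. True Edges with a Smooth Potential

### A. The Result

Let $R$ be the complete planar Radon transform. Let $f_\delta$ minimize (3) with the penalty (6) and

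$$\varphi_\delta(t)=\delta\log\cosh(t/\delta).$$

In the notation of [1], this is $\varphi_{GR}$ with scale parameter $\delta$ and $\lambda^2=\alpha\delta/2$. Let $\hat f$ be the isotropic TV estimate from the same data, and let $\mathcal V$ be its finite set of values. No positivity constraint is imposed.

*Theorem 3:* Fix $f_0\in L^{4/3}(\Omega)$ and $\sigma,\alpha>0$. For every $\eta>0$,

$$\lim_{\delta\to0}\ \mathbb P\big(\operatorname{dist}(f_\delta(x),\mathcal V)\le\eta\ \text{ for almost every }x\big)=1. \tag{9}$$

Almost surely, $f_\delta\to\hat f$ in $L^1$ and $\mathrm{TV}(f_\delta)\to\mathrm{TV}(\hat f)$. The part of $\mathrm{TV}(f_\delta)$ that is not carried by jumps tends to zero in probability. In particular, the probability that $\hat f$ is nonconstant while $f_\delta$ has no jumps tends to zero.

Convergence to $\hat f$ alone would allow each $f_\delta$ to be smooth, with increasingly steep ramps. Statement (9) says that the intermediate gray levels disappear entirely while $\delta$ is still positive.

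### B. Principle of the Proof

For $\delta>0$, changes of contrast are no longer flat. Their cost is governed by the slack $\omega=1-\varphi_\delta'(|\nabla f_\delta|)$. Appendix D compares this cost with the size of a band $\{f_\delta\in I\}$ in two ways.

A Gaussian argument shows that a band with little slack is small in a norm stronger than $|R\,\cdot|$. The half-quadratic inequality of [1] supplies the gain needed here. A geometric argument shows that a band which is small in that norm has even less slack. Together they give a superlinear recursion, which empties the band.

## V. Conclusion

In planar tomography with white noise, the TV estimate is almost surely a mosaic, and no nonlinear convex isotropic potential gives a nonconstant one. Green's potential nevertheless produces true jumps when its scale parameter is small, in the sense of Theorem 3. This confirms, for that potential and regime, the thesis of [1] that convexity is compatible with sharp edges.

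The results concern continuous images, and they do not assert that the estimated edges coincide with those of the object. The proof of Theorem 3 uses the rapid decay of $1-\varphi'$. It does not cover the potential $2\sqrt{1+t^2}-2$ of [1], for which we leave the question open.

## Appendix A: Proof of Lemma 1

Reflect $\Omega$ across its faces to obtain the torus $\mathbb T=\mathbb R^d/(2\mathbb Z)^d$. Let $G_x(y)$ be the gradient in $x$ of the Neumann Green function of $\Omega$. By the method of images, it is defined for all $x\in\mathbb T$. It is a sum of $2^d$ kernels of size $O(r^{1-d})$ with derivatives $O(r^{-d})$, where $r$ is the distance to the singularity. Splitting the integral at $r=2|x-x'|$ gives

$$|R(G_x-G_{x'})|\le C\|G_x-G_{x'}\|_q\le C|x-x'|^{\beta_q},\qquad\beta_q=d/q-d+1>0. \tag{A1}$$

Green's identity gives $v=\bar v+\int_\Omega G_x\cdot dDv(x)$ in $L^q$, where $\bar v$ is the mean of $v$.

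Put $Y(x)=\langle w,RG_x\rangle$. By (A1) and Kolmogorov's criterion, this Gaussian field is in $C^\beta$ for every $\beta<\beta_q$, and its norm has all moments. By the Itô–Nisio theorem, its series converges uniformly almost surely.

Let $\mathcal W$ be the space on which this series converges uniformly and $\langle w,R1\rangle$ converges. It contains $\ell^2$, because $\{RG_x\}$ is compact. On $\mathcal W$ we obtain 1), together with

$$\langle w,Rv\rangle=\langle w,R1\rangle\,\bar v+\int_\Omega Y\cdot dDv. \tag{A2}$$

Since $R1\ne0$, Poincaré's inequality gives $\|v\|_{BV}\le C(\mathrm{TV}(v)+|Rv|)$. Let $P_n$ denote truncation to the first $n$ coordinates. By 1),

$$\langle w,Rv\rangle\le|P_nw|\,|Rv|+o(1)\big(\mathrm{TV}(v)+|Rv|\big),$$

so $D_\kappa$ is finite. By separability, $D_\kappa$ is the positive part of a countable supremum of Gaussian variables of variance one. Gaussian concentration gives the moment bound in 2).

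For 3), inequality (4) with small $\kappa$ makes $J_w$ coercive in $BV$. Bounded subsets of $BV$ are relatively compact in $L^q$, and the data terms are continuous on them. This gives existence and compactness. Strict convexity of $|\cdot|^2$ gives uniqueness of $Rf$.

Finally, $J_{P_nw}\to J_w$ uniformly on bounded sets, and these criteria are uniformly coercive. Hence $Rf$ is the limit of the corresponding vectors for $P_nw$. Those vectors are continuous functions of $P_nw$, so $Rf$ is measurable. ∎

## Appendix B: Proof of Theorem 1

Compare the optimality conditions (5) for $w$ and $w+k$, with $k\in\ell^2$. Adding the two inequalities gives

$$|g(w+k)-g(w)|^2\le\langle k,\,g(w+k)-g(w)\rangle. \tag{B1}$$

Thus $g$ is well defined, and it is monotone and 1-Lipschitz along $\ell^2$.

Let $v$ be flat at a minimizer $f$. The function $t\mapsto(\alpha\Phi-\ell)(f+tv)$ is affine near zero and minimal at zero, so it is constant there. The functional $\ell$ is unchanged when $(w,f)$ is replaced by $(w+tRv/\sigma,\,f+tv)$. Hence $f+tv$ is a minimizer for the shifted noise. It follows that, for $k=Rv$,

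$$g(w+tk)=g(w)+tk\qquad\text{for small }|t|. \tag{B2}$$

Freeze the coordinates of $w$ after the $n$th, and regard $P_ng$ as a map from $\mathbb R^n$ to itself. By the theorems of Rademacher and Fubini, its Jacobian $A_n(w)$ exists almost surely for all $n$. It does not depend on $\bar f$. By monotonicity, all singular values of $I+A_n$ are at least one. Define

$$N=\liminf_{n\to\infty}\ \log_2|\det(I+A_n)|.$$

Let $S$ be an $m$-dimensional subspace of $R(V)$. For $k\in S$, (B2) and the Lipschitz property give

$$|A_nP_nk-P_nk|\le|k-P_nk|.$$

The right side tends to zero uniformly on the unit sphere of $S$. Thus $I+A_n$ has $m$ singular values of size at least $2-o(1)$, and $N\ge m$. This proves 1).

The map $x\mapsto x+P_ng(x)$ is Lipschitz, and it is injective by monotonicity. Apply the area formula to the standard Gaussian density on its image, then integrate over the frozen coordinates. This gives

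$$\mathbb E\Big[|\det(I+A_n)|\exp\big(-\langle P_nw,g\rangle-\tfrac12|P_ng|^2\big)\Big]\le1.$$

Since $g\in R(X)$, the exponent converges on $\mathcal W$ to the finite number $-\langle w,g\rangle-|g|^2/2$. Fatou's lemma gives (7). In particular, $N$ is finite almost surely. ∎

## Appendix C: Proof of Theorem 2

By Lemma 1, Theorem 1 applies with $X=BV(\Omega)$. Let $f$ be an extreme point of the set of minimizers, which exists by the Krein–Milman theorem. If $v$ is flat at $f$ and $Rv=0$, Appendix B shows that $f\pm tv$ are minimizers for small $t$, so $v=0$. Every linear space of flat directions at $f$ therefore has dimension at most $N$.

*Finitely many values.* Let $\psi$ be Lipschitz with $\psi(0)=0$. For small $|t|$, the map $u\mapsto u+t\psi(u)$ is increasing and preserves positivity. The coarea formula gives

$$\Phi(f+t\psi(f))=\int_{\mathbb R}\big(1+t\psi'(u)\big)\,\Phi(1_{\{f>u\}})\,du.$$

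So the functions $\psi(f)$ form a space of flat directions. Given $m$ distinct nonzero essential values of $f$, disjoint bumps around them give $m$ linearly independent functions in this space. Hence $f$ takes finitely many values.

*Finitely many regions.* Now $Df$ is carried by the jump set $\mathcal J$ of $f$, and the jumps $[f]$ are bounded away from zero. Let $v$ be a finite linear combination of indicators of regions. Under the positivity constraint, use only regions where $f>0$. By [14], $Dv$ is also carried by $\mathcal J$. Thus, for small $|t|$,

$$\Phi(f+tv)=\int_{\mathcal J}\big|[f]+t[v]\big|\,\|\nu\|\,d\mathcal H^{d-1},$$

which is affine in $t$. The indicators are linearly independent, so $n\le N$.

*Estimates.* Fix $\bar f$ with $\Phi(\bar f)<\infty$. Put $a=|R(\bar f-f_0)|/\sigma$ and $\mu=\alpha/\sigma^2$. Minimality and (4) give, respectively,

$$\tfrac12|g|^2+\mu\Phi(f)\le2a^2+\mu\Phi(\bar f)+2\langle w,g\rangle,$$
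$$\langle w,g\rangle\le\tfrac\mu4\big(\Phi(f)+\Phi(\bar f)\big)+D_\kappa|g|.$$

Together with Young's inequality, these imply

$$|g|^2+\mu\Phi(f)+\langle w,g\rangle_+\le C\big(D_\kappa^2+a^2+\mu\Phi(\bar f)\big). \tag{C1}$$

Put $T=\langle w,g\rangle+|g|^2/2$. By (7) and Hölder's inequality,

$$\mathbb E\,2^{\theta N}\le\big(\mathbb E\,e^{\theta T/(1-\theta)}\big)^{1-\theta}.$$

With $\bar f=0$, (C1) and Lemma 1 make this finite for small $\theta$, which proves 1). Markov's inequality in (7) gives $\mathbb P(N\log2>T+t)\le e^{-t}$. Taking $\bar f=f_0$ proves 2).

For 3), fix $\beta<1/2$ and mollify $Y$ on $\mathbb T$ with a radial kernel of width $h$. By symmetry, the normal component of $Y_h$ vanishes on $\partial\Omega$. Let $\chi$ be a smooth cutoff equal to one on $\Omega$. Then

$$\|Y-Y_h\|_\infty\le C(w)h^\beta,\qquad\|\chi\operatorname{div}Y_h\|_{H^{1/2}}\le C(w)h^{\beta-3/2}.$$

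By (2), (A2) and an integration by parts,

$$\langle w,Rv\rangle\le C(w)\big(h^\beta\,\mathrm{TV}(v)+h^{\beta-3/2}|Rv|\big).$$

Hence $D_\kappa^2\le C(w)\kappa^{-(3-2\beta)/\beta}$ for $\kappa\le1$. Insert $\kappa=c_0\sigma^{1/5}/4$ in (8), and take $\beta$ close to $1/2$. ∎

## Appendix D: Proof of Theorem 3

Fix
$$\beta=0.499,\qquad s=0.44,\qquad\varepsilon=10^{-4}.$$

Let $0<\delta\le1$. Write $f=f_\delta$ and $\varphi=\varphi_\delta$, and let $\Phi$ be the corresponding penalty. All constants are independent of $\delta$. We have

$$\mathrm{TV}-\delta\log2\le\Phi\le\mathrm{TV}. \tag{D1}$$

The derivation of (C1), with $\bar f=0$, therefore bounds $\|f\|_{BV}$, $|R(f-f_0)|^2$ and $|\min J_w|$ by $C(1+D_\kappa^2)$, where $\kappa=\alpha/(4\sigma)$.

We measure the size of a band with the Riesz energy

$$\mathcal I(v)=\iint\frac{v(x)v(y)}{|x-y|^{2-s}}\,dx\,dy=c_s\int\frac{|\hat v(k)|^2}{|k|^s}\,dk.$$

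Let $\mathcal I_{\mathbb T}$ be the same double integral on the torus, with the torus distance. The folding map $\mathbb T\to\bar\Omega$ is 1-Lipschitz. So the even extension of any $v\ge0$ satisfies $\mathcal I_{\mathbb T}(v)\le16\,\mathcal I(v)$.

### 1) Optimality conditions

Define

$$\zeta(x)=\tfrac2\alpha\langle\sigma w-R(f-f_0),RG_x\rangle,\qquad z=\varphi'(|\nabla f|)\frac{\nabla f}{|\nabla f|},\qquad\omega=1-|z|,$$

with $z=0$ where $\nabla f=0$. By (A1), all moments of $\|\zeta\|_{C^\beta(\mathbb T)}$ are bounded uniformly in $\delta$. Constants are not penalized, so $\ell(1)=0$ and $\ell(v)=\alpha\int_\Omega\zeta\cdot dDv$.

Extend $f$, $z$ and $\omega$ to $\mathbb T$ by reflection. Smooth variations on each of the four squares show that $\operatorname{div}(z-\zeta)=0$ on $\mathbb T$. Put

$$\Gamma(v)=\int_{\mathbb T}|Dv|-\int_{\mathbb T}\zeta\cdot dDv,$$

and write $\Gamma(E)=\Gamma(1_E)$. For smooth $v$,

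$$\Gamma(v)=\int\big(|\nabla v|-z\cdot\nabla v\big)\ge\int\omega|\nabla v|. \tag{D2}$$

By mollification, $\Gamma\ge0$ on $BV(\mathbb T)$.

Let $\psi$ be nondecreasing, Lipschitz and $C^1$. Differentiate $\alpha\Phi-\ell$ along $f+t\psi(f)$ at $t=0$. The chain rule and the coarea formula give

$$\int_{\mathbb R}\psi'(u)\,\Gamma(\{f>u\})\,du=\Gamma(\psi(f))=\int_{\mathbb T}\psi'(f)\,\omega\,|\nabla f|\,dx. \tag{D3}$$

### 2) Correlation with high-frequency noise

For $h\in\{1,\frac12,\frac14,\dots\}$, let $\Pi_h$ project the data onto detector frequencies of modulus in $[1/h,2/h)$. Choose the basis of the data space compatibly with these projections. This does not affect the joint law of the estimates.

The Fourier slice theorem and the translation estimate for $BV$ functions give

$$|\Pi_hRv|^2=c'\int_{1/h\le|k|<2/h}\frac{|\hat v|^2}{|k|}\,dk\le Ch^2\|v\|_\infty|Dv|(\mathbb R^2). \tag{D4}$$

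Moreover, $\langle\Pi_hw,Rv\rangle=\int_\Omega\xi_hv$. Here $\xi_h$ is a smooth stationary Gaussian field whose spectral density is proportional to $1/|k|$ on that annulus and zero elsewhere.

*Lemma 2:* $\ \mathbb E\big|\int_\Omega\xi_hf\big|\le Ch^{0.57}$.

*Proof:* Put $L=h^{6/7}$. We first show that $f$ is nearly one-dimensional at scale $L$.

Let $f_L(x)$ be the mean of $f$ on $B_L(x)$. Let $\nu_x$ be the direction of $\nabla f_L(x)$, with a fixed choice where this gradient vanishes. Minimality gives, for the penalties computed on $\mathbb T$,

$$\Phi(f)-\Phi(f_L)\le\int\zeta\cdot dD(f-f_L)\le C\|\zeta\|_{C^\beta}L^\beta\,\mathrm{TV}(f).$$

Since $\varphi(\sqrt{\cdot})$ is concave, we have the half-quadratic inequality [1, Theorem 1]

$$\varphi(t')\le\varphi(t)+\frac{\varphi'(t)}{2t}(t'^2-t^2).$$

Also $\varphi'(t)/t\ge1/(1+t)$. Hence, for $y\in\mathbb R^2$, a unit vector $\nu$ and $\rho>0$,

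$$\varphi(|y|)-\varphi(|y\cdot\nu|)\ge\frac{|y\cdot\nu^\perp|^2}{2(1+|y|)}\ge\rho|y\cdot\nu^\perp|-\tfrac12\rho^2(1+|y|).$$

Average this inequality over $Df$ on $B_L(x)$, with $\nu=\nu_x$, using its recession form for the singular part. By Jensen's inequality, the average of $\varphi(|Df\cdot\nu_x|)$ is at least $\varphi(|\nabla f_L(x)|)$. Integrating in $x$ and taking $\rho=L^{\beta/2}$ gives

$$\int_{\mathbb T}L^{-2}|Df\cdot\nu_x^\perp|(B_L(x))\,dx\le C(1+\|\zeta\|_{C^\beta})(1+\mathrm{TV}(f))\,L^{\beta/2}. \tag{D5}$$

Let $\chi_L$ be a fixed smooth probability density, rescaled to have support in $B_{L/2}$. Define

$$S_1=\sup_\Omega|\xi_h|,\qquad S_2=\sup_{x,H}\Big|\int_{\Omega\cap H}\chi_L(y-x)\xi_h(y)\,dy\Big|,\qquad S_3=\sup_{x\in\Omega}\Big|\int_{\mathbb R^2}\chi_L(y-x)\xi_h(y)\,dy\Big|,$$

where $H$ ranges over half-planes. The Gaussian variables in these suprema have standard deviations at most $Ch^{-1/2}$, $ChL^{-3/2}$ and $Ch$, respectively. The second bound follows from (D4), and the third from the rapid decay of $\hat\chi_L$ at frequency $1/h$.

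Each family has at most four parameters, and admits a net of $h^{-C}$ points with negligible error. So, in every $L^m(\mathbb P)$, each supremum obeys the same bound with an extra factor $C_m\sqrt{\log(2/h)}$.

Now write

$$\int_\Omega\xi_hf=\int dx\int_\Omega\chi_L(y-x)\xi_h(y)f(y)\,dy.$$

Let $Q_x$ be the square of side $L$ centered at $x$ and aligned with $\nu_x$. On $Q_x$, let $\tilde f_x$ be the average of $f$ in the direction $\nu_x^\perp$. Then

$$\|f-\tilde f_x\|_{L^1(Q_x)}\le L\,|Df\cdot\nu_x^\perp|(B_L(x)).$$

The function $\tilde f_x$ is a constant $c_x$ plus a superposition of indicators of half-planes. Their total weight is at most $m_x=|Df|(B_L(x))/L$, and $|c_x|\le m_x+L^{-2}\int_{Q_x}|f|$. Note that $\int m_x\,dx\le CL\,\mathrm{TV}(f)$.

We bound the terms involving $m_x$ with $S_2$. For the remaining part of $c_x$, we use $S_3$ away from $\partial\Omega$ and $S_2$ near it. The integral of $|f|$ over a boundary layer of width $2L$ is at most $CL\|f\|_{BV}$. With (D5), this gives

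$$\Big|\int_\Omega\xi_hf\Big|\le C(1+\|\zeta\|_{C^\beta})(1+\|f\|_{BV})\big(L^{1+\beta/2}S_1+LS_2+S_3\big).$$

Up to logarithms, the three terms have orders $h^{0.571}$, $h^{4/7}$ and $h$. Hölder's inequality finishes the proof. ∎

### 3) The noise improves coercivity

We partially resample the noise, a device familiar from [19]. Let $\tilde w$ be an independent copy of $w$. For $\tau\in\{1,\frac12,\dots\}$, the sequence

$$w'=w+(\cos\tau-1)\Pi_hw+\sin\tau\,\Pi_h\tilde w$$

has the same law as $w$. Put

$$Z_{h,\tau}=\mathbb E\big[\min J_w-\min J_{w'}-2\sigma\langle w'-w,Rf\rangle\ \big|\ w\big].$$

Testing $J_{w'}$ with $f$ shows that $Z_{h,\tau}\ge0$. By Lemma 2,

$$\mathbb EZ_{h,\tau}=2\sigma(1-\cos\tau)\,\mathbb E\int_\Omega\xi_hf\le C\tau^2h^{0.57}.$$

Set $\gamma=0.57-\varepsilon$ and

$$M=1+\|f\|_{BV}+\|\zeta\|_{C^\beta}+\sum_{h,\tau}\tau^{\varepsilon-2}h^{-\gamma}Z_{h,\tau}.$$

Then $\mathbb EM\le C$ uniformly in $\delta$. From now on, constants, including those in $\lesssim$, may depend on an upper bound for $M$.

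Define the second difference

$$\mathcal Q(v)=J_w(f+v)+J_w(f-v)-2J_w(f)=2|Rv|^2+\alpha\big(\Phi(f+v)+\Phi(f-v)-2\Phi(f)\big).$$

*Lemma 3:* Almost surely, $\mathcal I(v)\lesssim\mathcal Q(v)^{1-\varepsilon}$ for all $v$ with $|v|\le1$ and $\mathrm{TV}(v)\le\mathrm{TV}(f)$.

*Proof:* Both numbers $J_w(f\pm v)-J_w(f)$ lie in $[0,\mathcal Q(v)]$. Testing $J_{w'}$ with the better of $f\pm v$ gives

$$Z_{h,\tau}\ge2\sigma\,\mathbb E\big[\,|\langle w'-w,Rv\rangle|\ \big|\ w\big]-\mathcal Q(v).$$

Given $w$, the variable $\langle w'-w,Rv\rangle$ is Gaussian with standard deviation $\sin\tau\,|\Pi_hRv|$. Therefore

$$\tau|\Pi_hRv|\lesssim\mathcal Q(v)+\tau^{2-\varepsilon}h^\gamma.$$

If $0<\mathcal Q(v)\le h^\gamma$, choose $\tau^{2-\varepsilon}$ comparable to $\mathcal Q(v)h^{-\gamma}$. This gives

$$|\Pi_hRv|^2\lesssim h^\gamma\mathcal Q(v)^{1-\varepsilon}.$$

If $\mathcal Q(v)>h^\gamma$, the same bound follows from (D4). If $\mathcal Q(v)=0$, then $Rv=0$. Finally,

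$$\mathcal I(v)\lesssim|Rv|^2+\sum_hh^{s-1}|\Pi_hRv|^2.$$

The claim follows because $s-1+\gamma>0$ and $|Rv|^2\le\mathcal Q(v)\lesssim1$. ∎

### 4) The slack between two nearly minimal sets

We use the regularity theorem for almost minimal boundaries [20]. There are no singular minimal cones in the plane, so it takes the following uniform form.

*Suppose that $P(F;B_r)\le P(F';B_r)+r^{1+\beta}$ whenever $r\le1$ and $F\triangle F'\Subset B_r$. Then there is $c=c(\beta)>0$ such that, after modifying $F$ on a null set, the following hold for $x\in\partial F$ and $r\le c$. First, $cr\le P(F;B_r(x))\le r/c$. Second, in $B_r(x)$ the set $F$ agrees with a half-plane through $x$, except within distance $r^{1+\beta/2}/c$ of its boundary line.*

*Lemma 4:* Let $E_1,E_2\subset\mathbb T$ satisfy $\Gamma(E_i)\le b$, and put $B=E_1\setminus E_2$. For every $\Lambda\ge1$,

$$\int_B\omega\lesssim\frac b\Lambda+\Lambda^3(|B|+b)^{1/400}\big(b+\mathcal I_{\mathbb T}(1_B)\big).$$

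*Proof:* Since $\mathcal I_{\mathbb T}(1_B)\gtrsim|B|^2$, we may assume that $|B|+b$ is small.

*Regularizing the sets.* As in the selection principle of [21], let $F_i$ minimize $\Gamma(F)+\Lambda|F\triangle E_i|$. A minimizer exists, because approximating $\zeta$ uniformly by a smooth field gives $\Gamma(F)\ge P(F)/2-C$. We have

$$\Gamma(F_i)\le b,\qquad|F_i\triangle E_i|\le b/\Lambda.$$

If $F_i\triangle F'\Subset B_r(x)$, the constant vector $\zeta(x)$ integrates to zero against $D(1_{F_i}-1_{F'})$. Hence

$$P(F_i;B_r)-P(F';B_r)\le Mr^\beta\big(P(F_i;B_r)+P(F';B_r)\big)+\pi\Lambda r^2.$$

Let $r_0=c/\Lambda$, with $c$ small. Removing discs from $F_i$ shows that $P(F_i;B_r)\lesssim r$ for $r\le r_0$. The error in perimeter minimality is then $\lesssim r^{1+\beta}+\Lambda r^2$. So the regularity theorem applies after a dilation by $1/r_0$.

Put $\tilde B=F_1\setminus F_2$. Then

$$|B\triangle\tilde B|\le2b/\Lambda,\qquad\mathcal I_{\mathbb T}(1_{\tilde B})\lesssim b+\mathcal I_{\mathbb T}(1_B).$$

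For dyadic $h$, let $\Sigma_h$ consist of the points of $\tilde B$ whose distance to $\partial F_1\cup\partial F_2$ lies in $[h,2h)$. These sets cover $\tilde B$ up to a null set. They are empty unless $\pi h^2\le|B|+2b$.

Put $l=h^{3/4}$, and choose a maximal $2l$-separated set of $n_h$ points in $\Sigma_h$.

*Thick parts of the band are long.* Put $L=c'r_0h^{1/(1+\beta/2)}\le l$, with $c'$ small. Let $x$ be one of the chosen points, and suppose first that $L\ge h$.

In $B_L(x)$, each boundary is either absent or within $h/8$ of a line. Since $B_h(x)\subset\tilde B$, there are two half-planes, both containing $B_{h/2}(x)$, whose intersection lies in $\tilde B$ within $B_L(x)$. Some unit vector has nonnegative scalar product with both inward normals. So $\tilde B$ contains the $h/2$-neighborhood of a segment of length $L/2$ starting at $x$.

This neighborhood has Riesz energy $\gtrsim Lh^{1+s}$. If $L<h$, the disc $B_h(x)$ gives the same bound. The sets associated with different chosen points are disjoint, so

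$$n_h\lesssim\Lambda\,h^{-1-s-1/(1+\beta/2)}\,\mathcal I_{\mathbb T}(1_{\tilde B}). \tag{D6}$$

*Sweeping the band.* We use two opposite inner variations, as in [7], [8]. Take a smooth $\chi$ with $0\le\chi\le1$ and $|\nabla\chi|\le1/(10l)$. Require that it equal one on the union $O$ of the open discs of radius $6l$ about the chosen points, and vanish outside the discs of radius $30l$.

For $|a|\le3h$, the map $T_a(x)=x+\chi(x)a$ is a diffeomorphism. Its cofactor matrix is $I+C_a$, where $C_a$ is linear in $a$ and $|C_a|\le3h/(10l)$. For smooth $v$, put $v_a=v\circ T_a^{-1}$. Changing variables gives

$$\Gamma(v_a)=\int\Big(|(I+C_a)\nabla v|-\zeta(T_ax)\cdot(I+C_a)\nabla v\Big)dx.$$

The linear terms cancel between $a$ and $-a$. Since $h^2/l^2\le h^\beta$,

$$\Gamma(v_a)+\Gamma(v_{-a})\le2\Gamma(v)+Ch^\beta\int_{\operatorname{supp}\chi}|\nabla v|.$$

By (D2), $\Gamma(v_a)\ge\int_O\omega(x+a)|\nabla v(x)|\,dx$. Average over $|a|\le3h$, which makes the weight continuous. Then let $v$ tend to $1_{F_i}$ by mollification. The upper density bound gives $P(F_i;\operatorname{supp}\chi)\lesssim\Lambda n_hl$, so

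$$h^{-2}\int\omega(y)\,P\big(F_i;B_{3h}(y)\cap O\big)\,dy\lesssim b+\Lambda n_hl\,h^\beta.$$

For $y\in\Sigma_h$, the disc $B_{3h}(y)$ lies in $O$. It contains a disc of radius $h$ centered on $\partial F_1$ or $\partial F_2$, in which that set has perimeter $\gtrsim h/\Lambda$. Summing over $i$ and using (D6), we obtain

$$\int_{\Sigma_h}\omega\lesssim\Lambda hb+\Lambda^3h^{3/4+\beta-s-1/(1+\beta/2)}\,\mathcal I_{\mathbb T}(1_{\tilde B}).$$

The last exponent is $0.0086\ldots>1/200$. Sum over dyadic $h\lesssim(|B|+b)^{1/2}$ and add $|B\triangle\tilde B|$. ∎

### 5) Emptying a band

For a closed interval $I$, possibly a half-line, put

$$U(I)=\int_{\Omega\cap\{f\in I\}}\omega\,dx+\big|R1_{\{f\in I\}}\big|^2.$$

Let $0<\Delta\le1$. Obtain $I''$ and $I'$ from $I$ by moving each finite endpoint inward by $\Delta/2$ and by $\Delta$, respectively. We claim that, if $U=U(I)\le1$,

$$U(I')\lesssim\Delta^{-3}U^{1+\varepsilon}. \tag{D7}$$

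We may assume that $U>0$ and that $I'$ is nonempty.

*Size of the band.* Choose $\psi\in C^1$ supported in $I$, with $|\psi'|\le\varepsilon$ and $0\le\psi\le\varepsilon\Delta/4$, and equal to $\varepsilon\Delta/4$ on $I''$. Put $v=\psi(f)$.

Both maps $u\mapsto u\pm\psi(u)$ are increasing, so the singular parts cancel in $\mathcal Q(v)$. With $t=|\nabla f|/\delta$, we have $e^{-2t}\le\omega\le2e^{-2t}$. The absolutely continuous part of the second difference of $\Phi$ vanishes outside $\{f\in I\}$. On that set, its density is at most

$$4t^2e^{-2(1-\varepsilon)t}\lesssim\omega^{1-2\varepsilon}.$$

Hölder's inequality and the positivity of the kernel in (2) give $\mathcal Q(v)\lesssim U^{1-2\varepsilon}$. By Lemma 3, $\mathcal I(v)\lesssim U^{1-3\varepsilon}$.

Splitting frequencies at $1/r$ gives $\|v\|_2^2\lesssim r+r^{-s}\mathcal I(v)$. Hence $\|v\|_2^2\lesssim\mathcal I(v)^{1/(1+s)}\lesssim U^{2/3}$. The band $A=\Omega\cap\{f\in I''\}$ therefore satisfies

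$$\mathcal I(1_A)\lesssim\Delta^{-2}U^{1-3\varepsilon},\qquad|A|\lesssim\Delta^{-2}U^{2/3}. \tag{D8}$$

*The data term.* Split the double integral in (2) at distance $r=U^{1/6}$. This gives

$$|R1_A|^2\lesssim r^{1-s}\mathcal I(1_A)+|A|^2/r.$$

From (D8) and $|A|\le1$, we have $|A|^2\lesssim\Delta^{-4}U^{4/3}$. If $\Delta^{-3}U^{1+\varepsilon}\ge1$, then (D7) is trivial because $U(I')\le U\le1$. Otherwise $\Delta^{-1}\le U^{-(1+\varepsilon)/3}$, which is too weak to absorb the extra factor $\Delta^{-1}$ directly. We use instead the sharper form of the area bound that follows from $\|v\|_\infty\le\Delta$:

$$\|v\|_2^2\lesssim\Delta r+r^{-s}\mathcal I(v),\qquad\text{so}\qquad|A|\lesssim\Delta^{-2+s/(1+s)}\,U^{(1-3\varepsilon)/(1+s)}.$$

Thus $|A|^2\lesssim\Delta^{-3.4}U^{1.38}\le\Delta^{-3}U^{1.24}$. With $r=U^{1/6}$, it follows that

$$|R1_A|^2\lesssim\Delta^{-2}U^{1.09}+\Delta^{-3}U^{1.07}\lesssim\Delta^{-3}U^{1+\varepsilon}.$$

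*The slack.* Since $\omega|\nabla f|\lesssim\omega^{1-\varepsilon}$, identity (D3) gives

$$\int_{I''}\Gamma(\{f>u\})\,du\lesssim U^{1-\varepsilon}.$$

In each component of $I''\setminus I'$, choose a level $u_i$ such that $E_i=\{f>u_i\}$ has

$$\Gamma(E_i)\le b:=C\Delta^{-1}U^{1-\varepsilon}.$$

Here $u_1$ is the lower level. For an infinite endpoint, take $E_1=\mathbb T$ or $E_2=\emptyset$. The set $E_1\setminus E_2$ contains $\{f\in I'\}$ and lies in the even extension of $A$. Apply Lemma 4 with $\Lambda=U^{-1/2400}$, together with (D8):

$$\int_{\{f\in I'\}}\omega\lesssim\Delta^{-3}U^{1+1/2400-3\varepsilon}\le\Delta^{-3}U^{1+\varepsilon}.$$

This proves (D7).

Now let $\eta\le1$, and iterate (D7) with $\Delta_j=2^{-j-2}\eta$ for $j\ge0$. This gives

$$U_{j+1}\le C\eta^{-3}8^jU_j^{1+\varepsilon}.$$

If $U_0$ is small enough, induction gives $U_j\le8^{-j/\varepsilon}U_0\to0$. So for every $m$ there is a deterministic $u(m,\eta)>0$ with the following property:

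> If $M\le m$ and $U(I)\le u(m,\eta)$, then $f$ omits, almost everywhere, the interval obtained by moving the finite endpoints of $I$ inward by $\eta/2$.

### 6) End of the proof

By (D1), $f_\delta$ is a minimizing family for the TV criterion. Compactness and uniqueness give $f_\delta\to\hat f$ in $L^1$ and $\mathrm{TV}(f_\delta)\to\mathrm{TV}(\hat f)$, almost surely.

By Theorem 2, the set $\{u:\operatorname{dist}(u,\mathcal V)\ge\eta/2\}$ is a finite union of closed intervals $I$. For each of them, $|\{f_\delta\in I\}|\to0$, and hence $U(I)\to0$. By step 5), the upper limit of the probability of failure in (9) is at most

$$\sup_\delta\mathbb P(M>m)\le C/m.$$

Letting $m\to\infty$ proves (9).

Finally, let $c_1<\dots<c_k$ be the values of $\hat f$. On the event in (9), the sets $\{f_\delta>u\}$ coincide for $c_j+\eta<u<c_{j+1}-\eta$. Up to a set of length zero, their reduced boundary in $\Omega$ consists of jump points of $f_\delta$. By the coarea formula, the jump part of $\mathrm{TV}(f_\delta)$ is at least

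$$\sum_j(c_{j+1}-c_j-2\eta)_+\,P\big(\{f_\delta>\tfrac12(c_j+c_{j+1})\};\Omega\big).$$

These level sets converge in measure to those of $\hat f$. Let $\delta\to0$, using lower semicontinuity of the perimeter, and then let $\eta\to0$. The resulting lower bound is $\mathrm{TV}(\hat f)$. Since $\mathrm{TV}(f_\delta)\to\mathrm{TV}(\hat f)$, the rest of the variation tends to zero in probability. ∎
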